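\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\mathrm{Av}}
\allowdisplaybreaks

\title[Interaction Order Estimation on Hidden Hypergraphs]{Interaction Order Estimation in Ising Models on Hidden Erd\H{o}s-R\'enyi Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The order $p$ of a $p$-spin Curie-Weiss model cannot be estimated from one sample when the inverse temperature $\beta$ is unknown. We ask whether diluting the interactions reveals $p$ to an observer who never sees them. For the low temperature $p$-spin Ising model on a hidden Erd\H{o}s-R\'enyi hypergraph with $N$ sites and average degree $\Delta\to\infty$, we find exactly how many samples are needed. If $\Delta$ is unknown, two samples never suffice, and three suffice if and only if $\Delta=o(N^{1/6})$. If $\Delta$ is known, one sample never suffices, and two suffice if and only if $\Delta=o(N^{1/4})$. If the expected number of hyperedges is known instead, the same holds with $N^{1/2}$ in place of $N^{1/4}$. At and above these thresholds no fixed number of samples is enough, while any diverging number is. The estimators are explicit. The lower bounds come from a contiguity theorem that holds at every diverging degree.
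\end{abstract}

\maketitle

\section{Introduction}

The Ising model describes binary variables that interact in pairs along a network. Its $p$-spin version lets them interact in groups of size $p$, and a basic statistical problem is to read this group size off the data. We study this problem for the $p$-spin Erd\H{o}s-R\'enyi Ising model. For an integer $p\ge2$, let $\bm A=(A_e)_{e\in[N]^p}$ have i.i.d.\ Bernoulli entries with mean $\alpha=\alpha_N$. Call $e=(i_1,\ldots,i_p)$ a hyperedge if $A_e=1$, and write $x_e=x_{i_1}\cdots x_{i_p}$. Given $\bm A$, the model has mass function
\begin{equation}\label{model}
\p_{\bm A}(\bm x)\propto\exp\Big\{\frac{\beta}{\alpha N^{p-1}}\sum_{e\in[N]^p}A_ex_e\Big\},\qquad \bm x\in\{-1,1\}^N .
\end{equation}
We call $\Delta:=p\alpha N^{p-1}$ the \textit{average degree}. The case $\alpha=1$ is the $p$-spin Curie-Weiss model.

Estimation of $\beta$ from one sample is well studied when the interactions are observed (see \cite{chatterjee,BM,MBCB} for $p=2$ and \cite{MSB} for $p\ge3$). Unobserved interactions can be learned from a number of samples that grows with $N$ \cite{KM}. The problem of estimating $p$ was raised by Mukherjee \cite{source}, who showed that one sample is not enough when $\beta$ is unknown, for the Curie-Weiss model and for \eqref{model} with fixed $\alpha$. The reason is that one product measure is contiguous to all the models with a given limiting magnetization. Ghosal and Mukherjee \cite{GM} had used such an argument for the joint estimation of $\beta$ and an external field. They also showed that sparsity or irregularity of an \textit{observed} graph removes the obstruction.

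This leads to our question. Can dilution make $p$ estimable from a bounded number of samples, and if so, how much dilution and how many samples are needed? The hypergraph has to be hidden here, since it displays $p$. So we observe only $\bm X^1,\ldots,\bm X^k$, which are i.i.d.\ from \eqref{model} given $\bm A$, and we do not know $\beta$. Fix a sequence $d_N\to\infty$ with $d_N\le N$. The answer depends on what is known about the density of the hypergraph, and we distinguish three settings, numbered $\ell=1,2,3$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l|c|c}
$\ell$ & what is known & admissible $\Delta$ & threshold & $k_\ell$\\ \hline
1 & expected number of hyperedges & $\Delta=pd_N$ & $N^{1/2}$ & 2\\
2 & average degree & $\Delta=d_N$ & $N^{1/4}$ & 2\\
3 & only the scale of the degree & $d_N/2\le\Delta\le2d_N$ & $N^{1/6}$ & 3
\end{tabular}
\end{center}
We work in the whole low temperature phase. If $d_N$ is of smaller order than the threshold, then the least number of samples from which $p$ can be estimated consistently is exactly $k_\ell$. Otherwise no fixed number suffices (Theorems \ref{thm:lower} and \ref{thm:upper}). Any diverging number suffices in all cases (Theorem \ref{thm:many}). The three-sample estimator does not use $d_N$.

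The exponents have a simple explanation. The field at a site is a sum of a Poisson$(\Delta)$ number of small contributions. The randomness of this number gives the field a variance of order $\Delta^{-1}$, which reveals $\Delta$, and hence $p$ in Setting 1. Each contribution is itself a product of $p-1$ fluctuating local magnetizations. This changes the variance at order $\Delta^{-2}$, which reveals $p$ in Setting 2. In Setting 3 that change can be imitated by adjusting $\Delta$, and the first trace of $p$ is a term of order $\Delta^{-3}$ in the third cumulant. Finally, $r$ samples measure the $r$-th moment of the local magnetization with error $N^{-1/2}$.

Most of the work goes into proving this last claim, and into showing that the samples offer nothing better. We need $N^{-1/2}$ concentration of all multi-overlaps around identified values, at every diverging degree. For $p=2$, low temperature fluctuations of the magnetization around the Curie-Weiss value are known for $\Delta\gg N^{2/3}$ \cite{KLS}, and on nearly regular graphs of degree $\gg N^{1/2}$ \cite{DM}. Our thresholds lie outside these ranges. Barbier, Chan and Macris \cite{BCM} proved concentration of multi-overlaps for general diluted ferromagnets at all temperatures. Their bound is $O(N^{-1/8})$ in mean square, holds on average over a perturbation, and does not identify the centering. Our proof adapts Talagrand's cavity method \cite{talagrand} and the interpolation of Franz and Leone \cite{FL} to the ordered phase.

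\section{Impossibility of Estimating $p$ from Too Few Samples}

As in \cite{source}, let
$$H_{\beta,p}(x):=\beta x^p-\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\},$$
and let $\beta^*(p)$ be the largest $\beta$ for which $\sup_{[0,1]}H_{\beta,p}=0$. For $\beta>\beta^*(p)$, this function has a unique maximizer $m=m(\beta,p)\in(0,1)$ on $[0,1]$, and
\begin{equation}\label{lambda}
\theta:=\tanh^{-1}m=\beta pm^{p-1},\qquad \lambda:=\beta p(p-1)m^{p-2}(1-m^2)<1 .
\end{equation}
Indeed, $H_{\beta,p}'(x)=x^{p-1}(\beta p-\varrho(x))$, where $\varrho(x)=x^{1-p}\tanh^{-1}x$ is strictly convex in $\log x$ by its power series. A maximizer with positive value must therefore be the root of $\varrho=\beta p$ at which $\varrho'>0$. This gives $H''_{\beta,p}(m)<0$, that is, $\lambda<1$. It also shows that $m$ is continuous and strictly increasing in $\beta$, with limit $1$.

Let $\p_{\beta,p,\Delta}$ be the law of $(\bm X^1,\ldots,\bm X^k)$, averaged over $\bm A$. In each setting, we call an integer valued estimator $\hat p$ \textit{consistent at the order $p$} if
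$$\sup_{\Delta\text{ admissible}}\p_{\beta,p,\Delta}(\hat p\ne p)\to0\qquad\text{for every fixed }\beta>\beta^*(p).$$

\begin{theorem}\label{thm:lower}
Consider Setting $\ell$ with a fixed number $k$ of samples. Suppose that $k<k_\ell$, or that $\limsup_N d_N/N^{1/(2\ell)}>0$. Then no estimator is consistent at two different orders.
\end{theorem}

The proof uses three propositions, which are proved in the appendices. In them $p$ and $k$ are fixed, $\Delta\to\infty$, and $\beta$ may vary within a compact subset of $(\beta^*(p),\infty)$. Constants and error terms are uniform over that subset. We write
$$K:=\beta p/\Delta,\qquad \tau:=\tanh K,$$
so that $K$ is the weight of a hyperedge in \eqref{model}.

The local magnetization is described by the cavity equation (see \cite{DeMo} for $p=2$):
\begin{equation}\label{rde}
Y\overset{d}{=}\tanh h,\qquad h:=\sum_{n=1}^{D}u_n .
\end{equation}
Here $D$ is Poisson$(\Delta)$, and independently the $u_n$ are i.i.d.\ copies of $u:=\tanh^{-1}(\tau W)$, where $W$ is the product of $p-1$ independent copies of $Y$.

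\begin{prop}\label{prop:rde}
There is $\eta>0$ such that, for large $\Delta$, equation \eqref{rde} has exactly one solution among the laws on $[0,1]$ with mean in $[m-\eta,m+\eta]$. This law is continuous in $(\beta,\Delta)$. Let $M,V,S$ be its mean, variance and third central moment, and let $\Theta:=\tanh^{-1}M$. Then
$$M=m+o(1),\qquad V\asymp\Delta^{-1},\qquad S=O(\Delta^{-2}),\qquad \e(Y-M)^4=3V^2+O(\Delta^{-3}),$$
and $\e(Y-M)^j=O(\Delta^{-3})$ for each $j\ge5$. Moreover,
\begin{align}
\frac{\Delta V}{(1-M^2)^2\Theta^2}&=1+V\left[\frac{p-1}{M^2}+\frac{4M^2-2}{(1-M^2)^2}+o(1)\right],\label{exp2}\\
\frac{\Theta(1-M^2)S}{V^2}&=1-6M\Theta+V\left[\frac{p-1}{M^2}+\frac{13M^2-5+\Theta(18M-26M^3)}{(1-M^2)^2}+o(1)\right].\label{exp3}
\end{align}
\end{prop}

Put $q_r:=\e Y^r$. For configurations $\bm x^1,\bm x^2,\ldots$ (called replicas) and a finite set $I$, the \textit{multi-overlap} is
$$R_I:=\frac1N\sum_{i=1}^N\prod_{a\in I}x_i^a .$$
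We abbreviate $R_{\{1,2\}}$ to $R_{12}$, and so on. Let $\nu$ denote the law, and the expectation, under which the replicas are i.i.d.\ from $\p_{\bm A}(\,\cdot\mid\bar x\ge0)$ given $\bm A$, and $\bm A$ is averaged out. Here $\bar x:=N^{-1}\sum_ix_i$.

\begin{prop}\label{prop:overlap}
For every fixed $I$, we have $\nu\big((R_I-q_{|I|})^2\big)=O(1/N)$. If $p$ is odd, then also $\p_{\beta,p,\Delta}(\bar X^1>0)\to1$.
\end{prop}

The \textit{type} of site $i$ is $(X_i^1,\ldots,X_i^k)\in\Sigma:=\{-1,1\}^k$. Let $\bm T\in\mathbb Z^\Sigma$ count the sites of each type. A \textit{shift} is a vector in $\mathbb Z^\Sigma$ whose entries sum to zero.

\begin{prop}\label{prop:shift}
For all $L,\varepsilon>0$ there is $C$ such that, for large $N$, every $B\subseteq\mathbb Z^\Sigma$ and every shift $\bm z$ with $\|\bm z\|_1\le L\sqrt N$,
$$\p_{\beta,p,\Delta}(\bm T+\bm z\in B)\le\varepsilon+C\,\p_{\beta,p,\Delta}(\bm T\in B).$$
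The same holds if the types are i.i.d., with the probability of each type bounded away from $0$.
\end{prop}

Together, these results give the following extension of the contiguity lemma of \cite{source}. Define a law $Q$ on $\Sigma$ by
\begin{equation}\label{Q}
Q(\omega):=\e\prod_{a=1}^k\frac{1+\omega_aY}{2}=2^{-k}\sum_{I\subseteq[k]}q_{|I|}\prod_{a\in I}\omega_a .
\end{equation}

\begin{lemma}\label{lem:contig}
If $Q_N$ are laws on $\Sigma$ with $\|Q_N-Q\|_1=O(N^{-1/2})$, then $Q_N^{\otimes N}$ is contiguous to $\p_{\beta,p,\Delta}$.
\end{lemma}

\begin{proof}
Both measures are invariant under permutations of the sites, so their likelihood ratio is a function of the type counts. It is thus enough to compare the laws of these counts. Let $\bm T$ and $\bm T'$ be independent count vectors drawn under $\p_{\beta,p,\Delta}$ and $Q_N^{\otimes N}$, respectively. The atoms of $Q_N$ are bounded away from $0$, since $Y-m\to0$ in probability. Choose a count vector $\bm n$ within $O(1)$ of $NQ$. Then $\bm T'-\bm n=O_P(\sqrt N)$.

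Now $T_\omega/N$ is the right side of \eqref{Q} with $R_I$ in place of $q_{|I|}$. For even $p$, symmetry gives $\p_{\bm A}(\bar x\ge0)\ge1/2$. So for either parity of $p$, Proposition \ref{prop:overlap} provides $L$ such that
\begin{equation}\label{tight}
\p(\|\bm T-\bm n\|_1\le L\sqrt N)\ge2^{-k-1}\qquad\text{for large }N.
\end{equation}

Suppose that $\p(\bm T\in B_N)\to0$. Conditioning on $\bm T'$ and using Proposition \ref{prop:shift}, we get $\p(\bm T+\bm T'-\bm n\in B_N)\to0$. Conditioning on $\bm T$ instead and using \eqref{tight}, we find shifts $\bm z_N$ with $\|\bm z_N\|_1\le L\sqrt N$ and $\p(\bm T'\in B_N-\bm z_N)\to0$. Proposition \ref{prop:shift}, applied to $\bm T'$, the set $B_N-\bm z_N$ and the shift $-\bm z_N$, gives $\p(\bm T'\in B_N)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $p\ne p'$. If $k\ge k_\ell$, pass to a subsequence along which $d_N^{-\ell}=O(N^{-1/2})$. Choose a nondegenerate compact interval $\mathcal I$ inside the ranges of both $m(\cdot,p)$ and $m(\cdot,p')$, which are open intervals ending at $1$. Let $\beta_p(\cdot)$ and $\beta_{p'}(\cdot)$ be the inverse functions. For $\mu\in\mathcal I$, we compare
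$$\p_\mu:=\p_{\beta_p(\mu),p,\Delta}\qquad\text{and}\qquad\p'_\mu:=\p_{\beta_{p'}(\mu'),p',\Delta'},$$
where $\mu',\Delta,\Delta'$ are chosen below. Primes mark the quantities of the second model.

In Settings 1 and 2, the degrees $\Delta$ and $\Delta'$ are prescribed. By Proposition \ref{prop:rde}, $M=\mu+o(1)$ and $M'=\mu'+o(1)$ uniformly. Hence there is $\zeta_N\to0$ such that $M'-M$ is negative at $\mu'=\mu-\zeta_N$ and positive at $\mu'=\mu+\zeta_N$. Choose $\mu'$ in between with $M'=M$.

In Setting 3, take $\Delta=d_N$ and $\Delta'=cd_N$. On the rectangle $|\mu'-\mu|\le\zeta_N$, $1/2\le c\le2$, the same sign conditions hold for suitable $\zeta_N\to0$, and $V'/V=1/c+o(1)$ by \eqref{exp2}. The Poincar\'e-Miranda theorem gives a point of the rectangle with $M'=M$ and $V'=V$.

In all three settings, $q_r=q_r'$ for $r<k_\ell$. We also have $q_r-q_r'=O(d_N^{-\ell})$ for each fixed $r$, as we see by comparing central moments. For $\ell=1$, they are all $O(d_N^{-1})$. For $\ell=2$, we have $V-V'=O(d_N^{-2})$ by \eqref{exp2}, and the higher ones are $O(d_N^{-2})$. For $\ell=3$, we have $S-S'=O(d_N^{-3})$ by \eqref{exp3}, both fourth moments are $3V^2+O(d_N^{-3})$, and the higher ones are $O(d_N^{-3})$.

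Under either hypothesis, therefore, $\|Q-Q'\|_1=O(N^{-1/2})$ uniformly in $\mu$. By Lemma \ref{lem:contig}, $Q^{\otimes N}$ is contiguous to both $\p_{\mu_N}$ and $\p'_{\mu_N}$, for any sequence $\mu_N\in\mathcal I$. An event and its complement cannot both be negligible under $Q^{\otimes N}$, so
\begin{equation}\label{c0}
c_0:=\liminf_N\ \inf_{\mu\in\mathcal I}\ \inf_B\ \{\p_\mu(B)+\p'_\mu(B^c)\}>0 .
\end{equation}

It remains to deal with the dependence of $\mu'$ on $N$. Suppose that $\hat p$ is consistent at $p$ and $p'$, and set
$$e_N(\mu):=\sup_\Delta\p_{\beta_p(\mu),p,\Delta}(\hat p\ne p)+\sup_{\Delta'}\p_{\beta_{p'}(\mu),p',\Delta'}(\hat p\ne p'),$$
with suprema over admissible degrees. These functions are lower semicontinuous and tend to $0$ pointwise. So the closed sets $F_n:=\{\mu\in\mathcal I:e_N(\mu)\le c_0/3\text{ for all }N\ge n\}$ cover $\mathcal I$. By Baire's theorem, some $F_n$ contains an open interval. Take $\mu$ in that interval. For large $N$ we also have $\mu'\in F_n$, and then $\p_\mu(\hat p\ne p)+\p'_\mu(\hat p=p)\le2c_0/3$. This contradicts \eqref{c0}.
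\end{proof}

\begin{remark}
By bounded convergence, Theorem \ref{thm:lower} also excludes estimators that are consistent conditionally on $\bm A$, for almost every sequence of hypergraphs and every admissible sequence of degrees.
\end{remark}

\section{Estimation of $p$ when $\beta$ is Unknown}

We first \textit{orient} the samples, replacing $\bm X^a$ by $-\bm X^a$ if $\bar X^a<0$. The law of any fixed number of oriented samples is within $o(1)$ of $\nu$ in total variation. For odd $p$, this follows from the second part of Proposition \ref{prop:overlap}. For even $p$, it follows from symmetry and $\nu(R_1=0)\to0$. From the oriented samples, compute
$$\hat M:=R_1,\qquad \hat V:=R_{12}-R_1^2,\qquad \hat S:=R_{123}-3R_1R_{12}+2R_1^3 .$$
Our estimators solve \eqref{exp2} and \eqref{exp3} for $p$. With $\Theta=\tanh^{-1}M$, define
\begin{align*}
G_1&:=\frac{(1-M^2)^2\Theta^2}{d_NV},\\
G_2&:=1+M^2\left\{\frac{d_N}{(1-M^2)^2\Theta^2}-\frac1V-\frac{4M^2-2}{(1-M^2)^2}\right\},\\
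G_3&:=1+M^2\left\{\frac{\Theta(1-M^2)S}{V^3}-\frac{1-6M\Theta}{V}-\frac{13M^2-5+\Theta(18M-26M^3)}{(1-M^2)^2}\right\}.
\end{align*}
Let $\hat p_\ell$ be the integer nearest to $G_\ell(\hat M,\hat V,\hat S)$, and let it be $2$ if this is undefined. Note that $\hat p_\ell$ uses $k_\ell$ samples and takes $O(N)$ operations to compute.

\begin{theorem}\label{thm:upper}
In Setting $\ell$, if $d_N=o(N^{1/(2\ell)})$, then $\hat p_\ell$ is consistent at every order $p\ge2$.
\end{theorem}

\begin{proof}
Fix $\beta>\beta^*(p)$ and any admissible sequence of degrees. Proposition \ref{prop:rde} gives $G_\ell(M,V,S)\to p$. By Proposition \ref{prop:overlap}, the errors of $\hat M,\hat V,\hat S$ are $O_P(N^{-1/2})=o_P(d_N^{-\ell})$. Within distance $o(d_N^{-\ell})$ of $(M,V,S)$, the first coordinate tends to $m$ and the second is of order $d_N^{-1}$. For $\ell=3$, the third is $O(d_N^{-2})$. So all first partial derivatives of $G_\ell$ are $O(d_N^{\ell})$ there, and $G_\ell(\hat M,\hat V,\hat S)\to p$ in probability.
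\end{proof}

\begin{remark}
The other parameters are then estimable too. With $\hat\Theta:=\tanh^{-1}\hat M$, equations \eqref{lambda} and \eqref{exp2} give $\hat\Theta/(\hat p_\ell\hat M^{\hat p_\ell-1})\to\beta$ and $(1-\hat M^2)^2\hat\Theta^2/(\hat V\Delta)\to1$ in probability. Thus three samples recover $\beta$, $p$ and $\Delta$ whenever $1\ll\Delta\ll N^{1/6}$, with no information about the hypergraph.
\end{remark}

Above the thresholds, $p$ can still be found from the way the magnetization varies between samples. The next proposition is proved in Appendix \ref{app:clt}.

\begin{prop}\label{prop:clt}
Fix $\beta>\beta^*(p)$, let $\Delta\to\infty$, and put $\chi:=(1-m^2)/(1-\lambda)$. If $\xi_1,\ldots,\xi_r$ are reals with sum $0$, then under $\nu$, $\sqrt N\sum_a\xi_aR_a$ converges in law to a centered Gaussian with variance $\chi\sum_a\xi_a^2$.
\end{prop}

Given $k$ oriented samples, let $n:=\lfloor k/2\rfloor$ and
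$$\hat\chi:=-\log\Big\{\frac1n\sum_{a=1}^n\cos\big(\sqrt N(R_{\{2a-1\}}-R_{\{2a\}})\big)\Big\}.$$
Let $\hat p_\infty$ be the integer nearest to $1+(\hat M/\hat\Theta)\{(1-\hat M^2)^{-1}-\hat\chi^{-1}\}$, and $2$ if this is undefined.

\begin{theorem}\label{thm:many}
If $k=k_N\to\infty$, however slowly, then in all three settings $\hat p_\infty$ is consistent at every order $p\ge2$.
\end{theorem}

\begin{proof}
The $n$ cosines are bounded and exchangeable. By Proposition \ref{prop:clt} with $r=4$ and the Cram\'er-Wold device, their common mean tends to $e^{-\chi}$ and their common covariance tends to $0$. Hence $\hat\chi\to\chi$ in probability. It remains to note that $\hat M\to m$ in probability, and that $(1-m^2)^{-1}-\chi^{-1}=(p-1)\theta/m$ by \eqref{lambda}.
\end{proof}

\begin{remark}
If $\beta$ is known, one sample suffices at every diverging degree. The estimator of \cite{source} matches $|\bar X|$ with $m(\beta,p)$, and it is consistent as soon as $|\bar X|\to m$ and no two low temperature orders share the same $m$. The set of $\beta$ at which two orders do share it was left undetermined in \cite{source}. This set is empty. Indeed, suppose that $p<p'$ share $m$. Then \eqref{lambda} gives $m=(p/p')^{1/(p'-p)}\le1-1/p'$, while $H_{\beta,p'}(m)>0$ gives $m\theta/p'=\beta m^{p'}>m^2/2$. Hence $p'<2\theta/m\le\frac{p'}{p'-1}\log(2p'-1)$, which is false for $p'\ge3$.
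\end{remark}

Our expansions need $\Delta\to\infty$, and we do not settle the following case.
\vspace{0.1in}

\noindent\textbf{Open Problem:} When $\Delta$ is a fixed unknown constant, do three samples determine $(\beta,p,\Delta)$ throughout the ordered phase?

\appendix

\section{Proof of Proposition \ref{prop:rde}}

\subsection*{The fixed point}
The function $y\mapsto\tanh(\beta py^{p-1})$ fixes $m$ and has derivative $\lambda$ there. Choose $\eta$ so that $[m-\eta,m+\eta]\subset(0,1)$ and the derivative is at most some $\lambda'<1$ on this interval. Let $\mathcal P$ be the set of laws on $[0,1]$ with mean in the interval. It is compact for the $1$-Wasserstein distance. Let $\Psi$ send the law of $Y$ to that of $\tanh h$. If $\e Y=y$, then $\e h=\beta py^{p-1}+O(\Delta^{-2})$ and $\mathrm{Var}(h)\le\Delta K^2$. So
$$\e\tanh h=\tanh(\beta py^{p-1})+O(\Delta^{-1/2}).$$
For large $\Delta$, it follows that $\Psi$ maps $\mathcal P$ into itself, and that any fixed point in $\mathcal P$ has mean $m+O(\Delta^{-1/2})$.

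Let $(Y_0,Y_1)$ be an optimal coupling of two laws in $\mathcal P$. Put $Y_s:=(1-s)Y_0+sY_1$, and build $h_s$ from $D$ and i.i.d.\ copies of the pair. Differentiate in $s$ and apply the Poisson identity $\e[Df(D)]=\Delta\e f(D+1)$. Since deleting one summand from $h_s$ can only increase $\cosh^{-2}h_s$, we obtain
$$\e\Big|\frac{d}{ds}\tanh h_s\Big|\le\frac{\Delta\tau}{1-\tau^2}(p-1)(\e Y_s)^{p-2}\,\e[\cosh^{-2}h_s]\,\e|Y_1-Y_0|\le(\lambda'+o(1))\,\e|Y_1-Y_0| .$$
Thus $\Psi$ is a contraction and has a unique fixed point in $\mathcal P$. The map $\Psi$ is jointly continuous in its argument and in $(\beta,\Delta)$. By compactness and uniqueness, the fixed point is continuous in $(\beta,\Delta)$.

\subsection*{The cumulants of the field}
Let $\vartheta:=\e h=\theta+o(1)$, $z:=h-\vartheta$, $\sigma:=\e z^2$, $w:=1/\vartheta$ and $y:=\tanh\vartheta$. The $j$-th cumulant of $h$ is $\kappa_j=\Delta\e u^j=O(\Delta^{1-j})$. Hence
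\begin{equation}\label{zmom}
\e z^j=O(\Delta^{-\lceil j/2\rceil}),\qquad \e|z|^j=O(\Delta^{-j/2}).
\end{equation}
In particular, $\e|Y-M|^j=O(\Delta^{-j/2})$. Put $\xi:=u/\e u-1=W/\e W-1+O(\Delta^{-2})$. Then $\e|\xi|^3=O(\Delta^{-3/2})$, and since $\e W^2/(\e W)^2=(1+V/M^2)^{p-1}$,
\begin{equation}\label{v}
v:=\e\xi^2=(p-1)V/M^2+O(\Delta^{-2}).
\end{equation}
From $\kappa_j=\vartheta^j\Delta^{1-j}\e(1+\xi)^j$, we get
\begin{equation}\label{kappa}
\sigma=\vartheta^2(1+v)/\Delta,\qquad\kappa_3=w\sigma^2(1+v)+o(\sigma^3),\qquad\kappa_4=w^2\sigma^3+o(\sigma^3).
\end{equation}
So, up to $o(\sigma^3)$, we have $\e z^4=3\sigma^2+w^2\sigma^3$, $\e z^5=10w\sigma^3$ and $\e z^6=15\sigma^3$.

\subsection*{The moments of $Y$}
Taylor's formula gives
$$U:=\frac{\tanh h-y}{1-y^2}=z+c_2z^2+c_3z^3+c_4z^4+O(|z|^5),$$
with $c_2=-y$, $c_3=y^2-\frac13$ and $c_4=\frac23y-y^3$. By \eqref{zmom} and \eqref{kappa},
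\begin{align*}
\e U&=c_2\sigma+(c_3w+3c_4)\sigma^2+o(\sigma^2),\\
\e U^2&=\sigma+(2c_2w+3c_2^2+6c_3)\sigma^2+o(\sigma^2),\\
\e U^3&=(w+wv+9c_2)\sigma^2+\{3c_2w^2+30(c_3+c_2^2)w+45c_4+90c_2c_3+15c_2^3\}\sigma^3+o(\sigma^3).
\end{align*}
Also $\e U^4=3\sigma^2+O(\sigma^3)$, and $\e U^j=O(\sigma^3)$ for $j\ge5$. After centering, these give the stated orders of the central moments, as well as
\begin{align}
\frac{V}{(1-y^2)^2}&=\sigma\{1+\sigma(8y^2-2-2yw)+o(\sigma)\},\label{Vy}\\
\frac{S}{(1-y^2)^3}&=\sigma^2\big\{w-6y+wv+\sigma\big(-3yw^2+(51y^2-9)w+48y-116y^3\big)+o(\sigma)\big\}.\notag
\end{align}
Dividing the second line by the square of the first,
\begin{equation}\label{Sy}
\frac{(1-y^2)S}{V^2}=w-6y+wv+\sigma\big(yw^2+(11y^2-5)w+24y-20y^3\big)+o(\sigma).
\end{equation}

Finally, we pass from $\vartheta$ to $\Theta$. The formula for $\e U$ gives $\vartheta=\Theta+y\sigma+o(\sigma)$. As functions of $\vartheta$, the quantity $\log\{(1-y^2)^2\vartheta^2\}$ has derivative $2w-4y$, and $(w-6y)/(1-y^2)$ has derivative $(-w^2+2yw-6-6y^2)/(1-y^2)$. So \eqref{kappa}, \eqref{Vy} and \eqref{Sy} yield
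\begin{align*}
\frac{\Delta V}{(1-M^2)^2\Theta^2}&=1+v+\sigma(4y^2-2)+o(\sigma),\\
\frac{(1-M^2)S}{V^2}&=\frac1\Theta-6M+wv+\sigma\big((13y^2-5)w+18y-26y^3\big)+o(\sigma).
\end{align*}
Substituting \eqref{v}, $y=M+o(1)$, $w=1/\Theta+o(1)$ and $\sigma=(1+o(1))V/(1-M^2)^2$ gives \eqref{exp2} and \eqref{exp3}. \qed

\section{Proof of Proposition \ref{prop:overlap}}\label{app:overlap}

We gradually replace the hyperedges at one site by the random field $h$ of \eqref{rde}. To be able to repeat this step, we work with a family of models. For $\bm t\in[0,1]^N$ and $e=(i_1,\ldots,i_p)$, put $t_e:=t_{i_1}\cdots t_{i_p}$. Let $A_e$ be Bernoulli$(\alpha t_e)$, let $D_i$ be Poisson$((1-t_i)\Delta)$, and let $h_i$ be a sum of $D_i$ copies of $u$, with everything independent. Let $\langle\cdot\rangle$ be the average over i.i.d.\ replicas from the measure proportional to
$$\one\{\bar x\ge0\}\,e^{\mathcal H(\bm x)},\qquad\mathcal H(\bm x):=K\sum_eA_ex_e+\sum_ih_ix_i,$$
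and set $\nu_{\bm t}:=\e\langle\cdot\rangle$. Thus $\nu_{(1,\ldots,1)}=\nu$.

Let $\mathcal T_j$ be the set of $\bm t$ with at most $j$ coordinates different from $1$, and let $j_N:=\lceil\log^2N\rceil$. All estimates below are uniform in $\bm t\in\mathcal T_{j_N}$ and in the site $i$. Given $i$, write $\epsilon_a:=x_i^a$ and $\epsilon_I:=\prod_{a\in I}\epsilon_a$, and define
$$R_I^-:=R_I-\frac{\epsilon_I}{N},\qquad R_I^{\bm t}:=\frac1N\sum_{l=1}^Nt_l\prod_{a\in I}x_l^a .$$

\begin{lemma}\label{lem:rough}
There is $\eta_N\to0$ such that $E_i:=\{\bm x:|N^{-1}\sum_{l\ne i}x_l-m|\le\eta_N\}$ satisfies $\nu_{\bm t}(\bm x^1\notin E_i)\le N^{-3}$ for large $N$.
\end{lemma}

\begin{proof}
For fixed $\bm x$, the sum $K\sum_eA_ex_e$ has mean $\beta N\bar x^p+O(j_N)$, variance at most $K\beta N$, and terms bounded by $K$. By Bernstein's inequality, it is within $N\Delta^{-1/3}$ of its mean except with probability $2\exp(-cN\Delta^{1/3})$. This allows a union bound over $\bm x$. Also $h_i\ge0$ and $\e\exp(\sum_ih_i)=e^{O(j_N)}$, so $\sum_ih_i\le\sqrt N$ except with probability $e^{O(j_N)-\sqrt N}$. Hence, with probability at least $1-N^{-4}$,
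\begin{equation}\label{unif}
\max_{\bm x}|\mathcal H(\bm x)-\beta N\bar x^p|=o(N).
\end{equation}
On this event, Stirling's formula shows that the configurations with $\bar x=s$ have total weight $2^N\exp\{NH_{\beta,p}(s)+o(N)\}$. Since $m$ is the unique maximizer on $[0,1]$, the lemma follows if $\eta_N\to0$ slowly enough.
\end{proof}

For odd $p$ we have $H_{\beta,p}\le0<H_{\beta,p}(m)$ on $[-1,0]$, so \eqref{unif} also proves the second assertion of Proposition \ref{prop:overlap}. Moreover, if $F$ is a function of $r$ replicas, then replacing the constraint $\bar x\ge0$ by $\bm x\in E_i$ changes $\nu_{\bm t}(F)$ by at most $2r\|F\|_\infty N^{-3}$. The new constraint does not involve $x_i$.

Let $\Av$ denote expectation over i.i.d.\ signs $\epsilon_1,\epsilon_2,\ldots$ with mean $m$.

\begin{lemma}\label{lem:decouple}
Fix $r$, and let $\bm t,\bm t'\in\mathcal T_{j_N}$ agree outside coordinate $i$. Let $g=O(1)$ be a function of $\epsilon_1,\ldots,\epsilon_r$, and let $f$ be a function of $r$ replicas that does not involve site $i$. Then
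$$|\nu_{\bm t}(gf)-\Av(g)\,\nu_{\bm t'}(f)|\le o(1)\,\nu_{\bm t'}(|f|)+O(\|f\|_\infty N^{-3}).$$
\end{lemma}

\begin{proof}
We may use the constraint $E_i$. Let $U(\bm x)$ be the sum of $h_ix_i$ and the terms $KA_ex_e$ with $e$ containing $i$. Let $\langle\cdot\rangle_-$ be the Gibbs average of the other $N-1$ spins for $\mathcal H-U$, restricted to $E_i$. It is independent of $U$, and its law does not depend on $t_i$.

Fix $\bm x\in E_i$ and put $s:=N^{-1}\sum_{l\ne i}t_lx_l=m+o(1)$. Then
$$\e U(\bm x)=\beta N\{(s+t_ix_i/N)^p-s^p\}+(1-t_i)x_i\,\e h=\theta x_i+o(1),$$
and $\mathrm{Var}\,U(\bm x)=O(1/\Delta)$. Also $\max_{\bm x}|U(\bm x)|\le\Gamma:=K(D_i+\sum_{e\ni i}A_e)$, and $\e e^{c\Gamma}\le\exp\{2\Delta(e^{cK}-1)\}=O(1)$ for each fixed $c>0$.

Write $\e_U$ for expectation over $U$ alone. We have $\nu_{\bm t}(gf)=\e\langle f\Phi\rangle_-$, where
$$\Phi:=\e_U\Big[Z^{-r}\sum_{\epsilon_1,\ldots,\epsilon_r}g\,e^{\sum_{a\le r}U(\bm x^a)}\Big],\qquad Z:=\Big\langle\sum_{x_i=\pm1}e^{U(\bm x)}\Big\rangle_- .$$
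The bounds above and Fubini's theorem give $\e_U|Z-2\cosh\theta|=o(1)$. The integrand of $\Phi$ is $O(e^{2r\Gamma})$, so it is uniformly integrable. Since $\tanh\theta=m$, we get $\Phi=\Av(g)+o(1)$, uniformly over replicas in $E_i$ and over $\langle\cdot\rangle_-$. Therefore
$$|\nu_{\bm t}(gf)-\Av(g)\,\e\langle f\rangle_-|\le o(1)\,\e\langle|f|\rangle_- .$$
To finish, apply the same estimate at $\bm t'$ with $g=1$, to both $f$ and $|f|$.
\end{proof}

Let $\mathcal J_r$ be the family of nonempty sets $I=I_0\cup\{r+1,\ldots,r+n\}$ with $I_0\subseteq[r]$ and $n\ge0$, and put $c_I:=\binom{-r}{n}$. Then $1+\sum_{I\in\mathcal J_r}|c_I|z^{|I|}=(1+z)^r/(1-z)^r$. Taking $z=1/2$ and using $\Delta\tau\le\beta p$, we find
\begin{equation}\label{coef}
\Delta\tau^s\sum_{I\in\mathcal J_r,\,|I|=s}|c_I|\le2\beta p\,3^r(2\tau)^{s-1}.
\end{equation}

\begin{lemma}\label{lem:deriv}
For every function $F$ of $r$ replicas,
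$$\frac{\partial}{\partial t_i}\nu_{\bm t}(F)=\Delta\sum_{I\in\mathcal J_r}c_I\tau^{|I|}\,\nu_{\bm t}\Big(F\epsilon_I\big\{(R_I^{\bm t})^{p-1}-q_{|I|}^{p-1}\big\}\Big)+O\Big(\frac{r^2\|F\|_\infty}{N}\Big),$$
where the implied constant does not depend on $r$.
\end{lemma}

\begin{proof}
Let $\phi_e(s)$ be the value of $\langle F\rangle$ when $A_e$ is replaced by the real number $s$. The hyperedges contribute $\sum_e\alpha(\partial t_e/\partial t_i)\,\e[\phi_e(1)-\phi_e(0)]$ to the derivative. We have $\phi_e''=O(r^2K^2\|F\|_\infty)$, $\p(A_e=1)\le\alpha$ and $\sum_e\alpha\,\partial t_e/\partial t_i\le\Delta$. So replacing $\phi_e(1)-\phi_e(0)$ by $\phi_e(A_e+1)-\phi_e(A_e)$ costs $O(\Delta\alpha K^2r^2\|F\|_\infty)$ in total, and $\Delta\alpha K^2=O(N^{1-p})$. Next,
$$\phi_e(A_e+1)-\phi_e(A_e)=\frac{\langle F\prod_{a\le r}(1+\tau x_e^a)\rangle}{(1+\tau\langle x_e\rangle)^r}-\langle F\rangle=\sum_{I\in\mathcal J_r}c_I\tau^{|I|}\Big\langle F\prod_{a\in I}x_e^a\Big\rangle,$$
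and
$$\sum_e\alpha\frac{\partial t_e}{\partial t_i}\prod_{a\in I}x_e^a=\alpha\frac{\partial}{\partial t_i}(NR_I^{\bm t})^p=\Delta\,\epsilon_I(R_I^{\bm t})^{p-1}.$$
The Poisson variable $D_i$ contributes $-\Delta$ times the expected change in $\langle F\rangle$ when one more copy of $u$ is added to $h_i$. This multiplies the weights by $1+\tau Wx_i$, up to a constant. The same expansion applies, with $\e W^{|I|}=q_{|I|}^{p-1}$.
\end{proof}

We now prove the first assertion of the proposition. Define
$$\delta_r(j):=\sup_{\bm t\in\mathcal T_j}\nu_{\bm t}\big((R_{[r]}-q_r)^2\big)^{1/2}\le2 .$$
Fix $j<j_N$, and put $b:=(j+1)/N$ and $\bar\delta_s:=\delta_s(j+1)+b$. For $\bm t\in\mathcal T_{j+1}$ and $|I|=s$, both $R_I^--q_s$ and $R_I^{\bm t}-q_s$ have $L^2(\nu_{\bm t})$ norm at most $\bar\delta_s$. For $\bm t\in\mathcal T_j$, we have
$$\nu_{\bm t}\big((R_{[r]}-q_r)^2\big)=\frac1N\sum_{i:\,t_i=1}\nu_{\bm t}(F_i)+O(b),\qquad F_i:=(\epsilon_{[r]}-q_r)(R_{[r]}^--q_r).$$
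Take a site $i$ with $t_i=1$, and let $t_i$ run through $[0,1]$, which keeps $\bm t$ in $\mathcal T_{j+1}$. At $t_i=0$, under the constraint $E_i$, the spin $x_i$ is independent of the others and has mean $\tanh h_i\overset{d}{=}Y$. So $\nu_{\bm t}(F_i)=O(rN^{-3})$ there. Integrating Lemma \ref{lem:deriv}, and using \eqref{coef} and the Cauchy-Schwarz inequality, we get
\begin{equation}\label{recr}
\delta_r(j)^2\le C_03^r\,\bar\delta_r\sum_{s\ge1}(2\tau)^{s-1}\bar\delta_s+Cr^2b,
\end{equation}
with $C_0\ge1$ and $C$ independent of $r$ and $j$.

For $r=1$, we need the exact size of the terms with $|I|=1$. By Lemma \ref{lem:rough} and $q_1=m+o(1)$, we have, in $L^2(\nu_{\bm t})$,
\begin{equation}\label{lin}
\big\|(R_a^{\bm t})^{p-1}-q_1^{p-1}-(p-1)m^{p-2}(R_a^--q_1)\big\|\le o(1)\bar\delta_1+O(b).
\end{equation}
Since $\Delta\tau=\beta p+o(1)$, the terms $I=\{1\}$ and $I=\{2\}$ therefore add up to
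$$\beta p(p-1)m^{p-2}\Big\{\nu_{\bm t}\big((\epsilon_1-q_1)\epsilon_1(R_1^--q_1)^2\big)-\nu_{\bm t}\big((\epsilon_1-q_1)\epsilon_2(R_1^--q_1)(R_2^--q_1)\big)\Big\},$$
with error $o(1)\bar\delta_1^2+O(b)$. Now $\Av((\epsilon_1-q_1)\epsilon_1)=1-m^2+o(1)$ and $\Av((\epsilon_1-q_1)\epsilon_2)=o(1)$. By Lemma \ref{lem:decouple} with $\bm t'=\bm t$, the last display is at most $(\lambda+o(1))\bar\delta_1^2+O(b)$. Thus
\begin{equation}\label{rec1}
\delta_1(j)^2\le(\lambda+o(1))\bar\delta_1^2+3C_0\,\bar\delta_1\sum_{s\ge2}(2\tau)^{s-1}\bar\delta_s+Cb .
\end{equation}

Set $L:=36C_0$ and $\gamma(j):=\sup_{r\ge1}L^{1-r}\delta_r(j)\le2$. Then $\bar\delta_s\le L^{s-1}\bar\gamma$, where $\bar\gamma:=\gamma(j+1)+b$. Since $\tau\to0$, we have $\sum_{s\ge2}(2\tau L)^{s-1}=o(1)$. So \eqref{rec1} gives $\delta_1(j)^2\le(\lambda+o(1))\bar\gamma^2+Cb$. For $r\ge2$ and large $N$, \eqref{recr} gives
$$L^{2-2r}\delta_r(j)^2\le2C_03^rL^{1-r}\bar\gamma^2+Cb\le\tfrac12\bar\gamma^2+Cb .$$
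As $\lambda$ is bounded away from $1$ and $\bar\gamma^2\le\gamma(j+1)^2+5b$, there are constants $\rho<1$ and $C$ with
$$\gamma(j)^2\le\rho\,\gamma(j+1)^2+C(j+1)/N\qquad(0\le j<j_N).$$
Iterating, $\gamma(1)^2\le4\rho^{j_N-1}+O(1/N)=O(1/N)$. In other words,
\begin{equation}\label{final}
\delta_r(0)\le\delta_r(1)\le CL^{r-1}N^{-1/2}\qquad\text{for all }r\ge1,
\end{equation}
which proves the proposition. \qed

\section{Proof of Proposition \ref{prop:shift}}

We condition on all but a weakly interacting set of sites, as in the local limit theorem of Dobrushin and Tirozzi \cite{DT}. We then measure smoothness with an exchangeable pair, following R\"ollin and Ross \cite{RR}.

We use the following case of K\"ulske's inequality \cite[Theorem 1]{kulske}. Consider a strictly positive measure on $\{-1,1\}^n$. Suppose that flipping spin $l$ changes the conditional law of spin $i$, given all other spins, by at most $C_{il}$ in total variation. Suppose also that all row and column sums of $(C_{il})$ are at most $1/2$. If $F$ changes by at most $2$ under any single flip, then
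\begin{equation}\label{kul}
\p(|F-\e F|\ge s)\le2e^{-cs^2/n}\qquad(s\ge0),
\end{equation}
where $c>0$ is an absolute constant.

With probability $1-o(1)$ we have $K\sum_eA_e\le2\beta N$. Fix such an $\bm A$. For $i\ne l$, let $C_{il}$ be $K$ times the number of hyperedges containing both $i$ and $l$, and let $C_{ii}=0$. Then $\sum_{i,l}C_{il}\le2\beta p^2N$. At least $N/2$ sites satisfy $K\sum_{e\ni i}A_e\le4\beta p$. Select each of these independently with probability $\rho$, and then discard each selected $i$ with $\sum_{l\text{ selected}}C_{il}>1/2$. The expected number of sites left is at least $\rho N/2-4\rho^2\beta p^2N$. Taking $\rho$ to be a small constant, we obtain a set $\mathcal S=\mathcal S(\bm A)$ such that
$$|\mathcal S|\ge cN,\qquad\text{and}\qquad K\sum_{e\ni i}A_e\le4\beta p,\quad\sum_{l\in\mathcal S}C_{il}\le\frac12\quad\text{for all }i\in\mathcal S.$$

Let $\p^*$ and $\e^*$ refer to the conditional law given $\bm A$ and all the types outside $\mathcal S$. Flipping $X_l^a$ changes the local field of $X_i^a$ by at most $2C_{il}$, and hence its conditional law by at most $C_{il}$. It has no effect on the other samples. So \eqref{kul} applies to the $k|\mathcal S|$ remaining spins.

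For $i\in\mathcal S$, let $\pi_i$ be the conditional law of the type of $i$ given $\bm A$ and all other types. Its atoms are bounded below, because the local fields at $i$ are bounded. For distinct $\omega,\omega'\in\Sigma$, put
$$F_{\omega\omega'}:=\sum_{i\in\mathcal S}\one\{i\text{ has type }\omega\}\,\pi_i(\omega').$$
A single flip changes this by at most $1+1/2$. Let $\bm z_0$ be the elementary shift that moves one unit from $\omega$ to $\omega'$. Conditioning the $i$-th summand on all other types gives, for every function $g$,
\begin{equation}\label{balance}
\e^*[F_{\omega\omega'}\,g(\bm T+\bm z_0)]=\e^*[F_{\omega'\omega}\,g(\bm T)].
\end{equation}
In particular, $F_{\omega\omega'}$ and $F_{\omega'\omega}$ have the same mean $\bar F=\sum_{i\in\mathcal S}\e^*[\pi_i(\omega)\pi_i(\omega')]\ge cN$.

Write $\Lambda(s):=1+\log(1/s)$ and $\psi(s):=s\sqrt{\Lambda(s)}$, with $\psi(0):=0$. The function $\psi$ is increasing on $[0,1]$. Integrating \eqref{kul} shows that $\e^*[|F_{\omega\omega'}-\bar F|\one_E]\le C\sqrt N\,\psi(\p^*(E))$ for every event $E$. For any set $B'$, let $s:=\p^*(\bm T+\bm z_0\in B')$ and $s':=\p^*(\bm T\in B')$. Then \eqref{balance} with $g=\one_{B'}$ gives
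$$|s-s'|\le CN^{-1/2}\{\psi(s)+\psi(s')\}.$$
If $s'<s$, this implies $s'\ge s\{1-2C\sqrt{\Lambda(s)/N}\}$. Hence there are constants $c',C'>0$ such that
$$\sqrt{\Lambda(s')}\le\sqrt{\Lambda(s)}+C'N^{-1/2}\qquad\text{whenever }\Lambda(s)\le c'N .$$

The shift $\bm z$ is a sum of at most $L\sqrt N$ elementary shifts. Suppose that $\p^*(\bm T+\bm z\in B)\ge\varepsilon$. Removing the elementary shifts one at a time, we find for large $N$ that
$$\sqrt{\Lambda(\p^*(\bm T\in B))}\le\sqrt{\Lambda(\varepsilon)}+C'L .$$
So $\p^*(\bm T\in B)\ge c_1$ for some $c_1=c_1(L,\varepsilon)>0$. In all cases, then,
$$\p^*(\bm T+\bm z\in B)\le\varepsilon+c_1^{-1}\p^*(\bm T\in B).$$
Averaging proves the claim with $2\varepsilon$ in place of $\varepsilon$, where the extra $\varepsilon$ covers the exceptional $\bm A$. For i.i.d.\ types, take $\mathcal S=[N]$ and use Hoeffding's inequality in place of \eqref{kul}. \qed

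\section{Proof of Proposition \ref{prop:clt}}\label{app:clt}

We use the notation of Appendix \ref{app:overlap}, with $i=N$ and $t_l=1$ for $l\ne N$. Put
$$Z:=\sqrt N\sum_a\xi_aR_a,\qquad\zeta:=\sum_a\xi_a\epsilon_a,\qquad Z^-:=Z-\zeta/\sqrt N .$$
Since $\sum_a\xi_a=0$, the variable $Z$ is bounded in $L^2$ by \eqref{final}. For the same reason, $\Av(\zeta\epsilon_a)=(1-m^2)\xi_a$ for $a\le r+1$, where $\xi_{r+1}:=0$.

Let $g$ be bounded, with two bounded derivatives. By symmetry between the sites, Taylor's formula and Lemma \ref{lem:decouple},
$$\nu(Zg(Z))=\sqrt N\,\nu(\zeta g(Z))=\nu(F)+(1-m^2)\|\xi\|_2^2\,\nu(g'(Z))+o(1),$$
where $F:=\sqrt N\,\zeta g(Z^-)$. At $t_N=0$, under the constraint $E_N$, the variable $\zeta$ is centered and independent of $Z^-$. So $\nu_{\bm t}(F)=o(1)$ there.

Now apply Lemma \ref{lem:deriv}. Its error term is $O(N^{-1/2})$. By \eqref{coef} and \eqref{final}, the terms with $|I|\ge2$ add up to $O(\sum_{s\ge2}(2\tau L)^{s-1})=o(1)$. For the terms with $|I|=1$, use \eqref{lin}, \eqref{final} and Lemma \ref{lem:decouple} with $\bm t'=(1,\ldots,1)$. They add up to
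$$\beta p(p-1)m^{p-2}\sum_{a\le r}(1-m^2)\xi_a\,\nu\big(\sqrt N(R_a^--q_1)g(Z^-)\big)+o(1)=\lambda\,\nu(Zg(Z))+o(1),$$
uniformly in $t_N$. Integrating over $t_N$ gives $\nu(F)=\lambda\nu(Zg(Z))+o(1)$, and so
$$\nu(Zg(Z))=\chi\|\xi\|_2^2\,\nu(g'(Z))+o(1).$$
Take $g(z)=\cos sz$ and $g(z)=\sin sz$. The characteristic function $\varphi$ of any subsequential limit of $Z$ then satisfies $\varphi'(s)=-\chi\|\xi\|_2^2\,s\,\varphi(s)$. This identifies the limit as the stated Gaussian. \qed

\end{document}
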